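# The Exact Approximation Ratio of Generalized α-pass on Potts Cliques, and the Cost of Improving It

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing a message out of a Potts clique is NP-hard. Gupta, Sarawagi and Diwan (2010) approximate it with generalized α-pass, which searches over sets of at most $q$ labels. They conjectured a ratio of $\frac{4q}{4q+1}$ for non-negative vertex scores. We determine the worst-case ratio for every $q$. It is $\frac{13}{15}$, $\frac{41}{45}$ and $0.93195\ldots$ for $q=1,2,3$, and

$$\frac{5}{20-2\sqrt2-4\sqrt3-2\sqrt6}=0.93556\ldots\qquad\text{for all } q\ge 4 .$$

Thus the conjecture holds precisely when $q\le3$. In the worst case, searching over all label sets is no better than searching over sets of at most four labels.

We then measure what it takes to pass this limit. Generalized α-pass labels the vertices independently after adding per-label offsets that take two distinct values. We show that with $r$ distinct values, chosen optimally for each instance, the worst-case relative loss is $\Theta(r^{-3})$. Hence $\Theta(q^{1/3})$ values are necessary and sufficient for the conjectured ratio. For each fixed $q$ we attain that ratio within the original running time $O(m^qn\log n)$, for $n$ vertices and $m$ labels. Under the randomized Gap Exponential Time Hypothesis, no algorithm attains it with an exponent of $o(q)$.

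**Keywords:** clique inference, Potts potential, α-pass, approximation ratio, lower bounds

## 1. Introduction

Collective models for information extraction reward repeated occurrences of a token for taking the same label. The occurrences form a clique, and a common reward is the Potts potential, which is proportional to the sum of the squared label counts. Message passing in such a model must repeatedly maximize the sum of this reward and a set of vertex scores. This step is called clique inference.

Gupta et al. (2007, 2010) showed that the step is NP-hard and proposed the α-pass algorithm for it. The algorithm picks one label and tries every count for that label. Its approximation ratio is $\frac{13}{15}$. Gupta et al. (2010, Section 5.2.1) also generalized it by replacing the single label with a set of at most $q$ labels. They proved a ratio of $\frac89$ for $q=2$ and conjectured $\frac{4q}{4q+1}$ in general. If true, the conjecture would let a user reach any desired accuracy by raising $q$.

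This paper shows that the guarantee stops improving at $q=4$. The algorithm controls the total count of the chosen set, but it does not control how that total is divided. Weak vertex preferences can force an even division, which is the worst one for the Potts reward. We arrange for this to happen at several set sizes at once, so that even the set of labels used by the optimum is of no help.

### 1.1 Contributions

Our main result is the exact ratio of generalized α-pass for every $q$, shown in Table 1. As in the earlier work, vertex scores are non-negative. The guarantees and the matching examples hold under every tie-breaking rule. For the minimization form of the objective, we show that the known ratio $\frac{1+\sqrt2}{2}$ for $q=2$ is never improved by a larger $q$.

| $q$ | Earlier guarantee | Conjecture | Exact ratio |
|---|---|---|---|
| 1 | $13/15$ | $4/5$ | $13/15\approx0.8667$ |
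| 2 | $8/9$ | $8/9\approx0.8889$ | $41/45\approx0.9111$ |
| 3 | $8/9$ | $12/13\approx0.9231$ | $\frac{16-5\sqrt3}{20-7\sqrt3}\approx0.9320$ |
| $\ge4$ | $8/9$ | at least $16/17\approx0.9412$ | $\frac{5}{20-2\sqrt2-4\sqrt3-2\sqrt6}\approx0.9356$ |

Table 1: Ratios of generalized α-pass. The two middle columns are from Gupta et al. (2010).

Our second result concerns every method that adds an offset to each label and then labels the vertices independently. If the offsets take at most $r$ distinct values, the best possible worst-case ratio lies between $1-\frac{3}{r^3}$ and $1-\frac1{24r^3}$. The limitation is unconditional and allows unlimited time for choosing the offsets. We also give a variant of the algorithm, graded α-pass, that reaches $\frac{4q}{4q+1}$ with $O(q^{1/3})$ values.

Finally, assuming randomized Gap-ETH, we show that the exponent in the running time of this variant is optimal up to a constant factor among all algorithms.

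### 1.2 Outline

Section 2 defines the problem and the algorithm. Section 3 derives the exact ratios, with one inequality deferred to Appendix A. Section 4 studies offsets with more than two values, and Section 5 gives the lower bound for arbitrary algorithms. Section 6 discusses related work and Section 7 concludes.

## 2. Clique Inference with the Potts Potential

**Definition 1 (Potts Clique Inference)** *An instance has $n$ vertices, $m$ labels, vertex scores $\psi_{i\alpha}\ge0$ and a weight $\lambda>0$. Let $n_\alpha(\mathbf y)$ be the number of vertices that a labeling $\mathbf y$ assigns to $\alpha$. The task is to maximize*

$$F(\mathbf y)=\sum_i\psi_{iy_i}+\lambda\sum_\alpha n_\alpha(\mathbf y)^2 .$$

We give each vertex the *mass* $\mu=\sqrt\lambda$ and call $h_\alpha(\mathbf y)=\mu n_\alpha(\mathbf y)$ the *load* of $\alpha$. Then $F(\mathbf y)=\psi(\mathbf y)+\|h(\mathbf y)\|^2$, a vertex score plus a clique score. Scaling $F$ changes no ratio, so when proving guarantees we take the total mass $\mu n$ to be 1. We write $\mathbf y^*$ for an optimal labeling and $\hat{\mathbf y}$ for an algorithm's output.

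**Definition 2 (Generalized α-pass; Gupta et al., 2010)** *For each non-empty set $A$ of at most $q$ labels, order the vertices by decreasing margin $\max_{\alpha\in A}\psi_{i\alpha}-\max_{\alpha\notin A}\psi_{i\alpha}$. For $1\le k\le n$, the candidate $(A,k)$ gives each of the first $k$ vertices its best label in $A$, and each other vertex its best label outside $A$. If $A$ contains all labels, only $k=n$ is used. The output is the candidate with the largest $F$.*

We call the loop over $k$ the *sweep* of $A$. Let $\rho_q$ be the infimum of $F(\hat{\mathbf y})/F(\mathbf y^*)$ over all instances.

**Definition 3 (Offset Labeling)** *A labeling has $r$ levels if there is a vector $t\in\mathbb R^m$ with at most $r$ distinct entries such that $y_i\in\arg\max_\alpha(\psi_{i\alpha}+2\mu t_\alpha)$ for all $i$. We call $t$ its offset vector.*

Every candidate $(A,k)$ has two levels: subtract the $k$-th margin from the scores of the labels in $A$, and leave the other scores alone.

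## 3. The Exact Ratio of Generalized α-pass

Define

$$\delta_1=\frac2{13},\qquad \delta_2=\frac4{41},\qquad \delta_3=\frac{4-2\sqrt3}{16-5\sqrt3},\qquad \delta_q=\frac{15-2\sqrt2-4\sqrt3-2\sqrt6}{5}\quad(q\ge4).$$

Numerically, $\delta_3=0.07301\ldots$ and $\delta_4=0.068878\ldots$. We also write $d_j=\sqrt j-\sqrt{j-1}$, so that $5\delta_4=d_2^2+d_3^2+d_4^2$.

**Theorem 4** *For every $q\ge1$, $\rho_q=1/(1+\delta_q)$. In particular, $\rho_q\ge\frac{4q}{4q+1}$ if and only if $q\le3$. Further, no algorithm whose output always has two levels has a ratio above $\rho_4$.*

We prove the guarantee in Section 3.1 and give the matching instances in Sections 3.2–3.4.

### 3.1 The Guarantee

The first claim is the observation on which the earlier analyses rest.

**Claim 3.1** *For any labeling $\mathbf y$ and any set $A$ of at most $q$ labels with positive total load,*

$$F(\hat{\mathbf y})\ge\psi(\mathbf y)+\frac1{|A|}\Big(\sum_{\alpha\in A}h_\alpha(\mathbf y)\Big)^2 .$$

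**Proof** Suppose $\mathbf y$ gives $k$ vertices a label in $A$. Among labelings with this property, the candidate $(A,k)$ has the largest vertex score. Its clique score is at least $(\mu k)^2/|A|$ by Cauchy–Schwarz. ■

For a non-increasing, non-negative sequence $z$ with finite support, put

$$S_k=z_1+\dots+z_k,\qquad T=\sum_jz_j,\qquad W=\sup_{k\ge2}\frac{S_k^2-1}{k-1}.$$

Letting $k\to\infty$ shows that $W\ge0$.

**Claim 3.2** *If $S_j\le\sqrt j$ for all $j\le q$, then $\|z\|^2-1\le\delta_q\,(T^2+W)$.*

**Proof** See Appendix A. ■

**Proof of the guarantee in Theorem 4** Number the labels so that the loads of $\mathbf y^*$ are $x_1\ge x_2\ge\cdots$, padded with zeros. Let $X_k=x_1+\dots+x_k$ and $G=F(\hat{\mathbf y})-\psi(\mathbf y^*)$. Let $v$ be the largest vertex score contributed by a single label class of $\mathbf y^*$. We apply Claim 3.1 in three ways.

1. Take $\mathbf y^*$ and $A=\{1,\dots,j\}$. This gives $G\ge X_j^2/j>0$ for all $j\le q$.
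2. Give every vertex the label of the class that attains $v$. Since scores are non-negative, $F(\hat{\mathbf y})\ge v+1$.
3. Move classes $2,\dots,k$ of $\mathbf y^*$ to label 1. This loses at most $(k-1)v$ in vertex score, so $G\ge X_k^2-(k-1)v$.

Set $z=x/\sqrt G$. By the first item, $z$ satisfies the hypothesis of Claim 3.2. By the third, $v\ge GW$. Since $GT^2=1$, the second gives $F(\hat{\mathbf y})\ge G(T^2+W)$. Therefore

$$F(\mathbf y^*)-F(\hat{\mathbf y})=G(\|z\|^2-1)\le\delta_q\,G(T^2+W)\le\delta_qF(\hat{\mathbf y}).\qquad■$$

The case $q=1$ is Theorem 7 of Gupta et al. (2010). We include it because their proof uses the inequality $kn^2-\frac{13}2(k-1)\sum_{j\ge2}n_j^2-n_1^2\ge0$, which fails for $k=3$ and the counts $(6,6,1)$. The argument here confirms their statement.

### 3.2 A Family of Hard Cliques

Our instances have $K$ *main* labels $1,\dots,K$ and one *private* label for each vertex. They use a parameter $w>0$ and two kinds of vertices.

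- The *core* $C_j$, for $1\le j\le K$, has mass $c_j$. Each of its vertices scores $w/|C_j|$ on label $j$ and on its own private label, and 0 elsewhere.
- The *free* vertices have total mass $f$ and score 0 everywhere. Each carries a ranking of the main labels.

We then add amounts in $[0,\mu^2]$ to the scores to make all preferences strict. Every vertex puts its own private label first, the main labels next, and the other private labels last. A free vertex orders the main labels by its ranking.

The masses stay fixed while $\mu\to0$, so $n=\Theta(1/\mu)$. The perturbation, and the rounding of masses to multiples of $\mu$, affect $F$ by $O(\mu)$. Giving $C_j$ the label $j$ and the free vertices the label 1 shows that

$$F(\mathbf y^*)\ge Kw+(f+c_1)^2+\sum_{j\ge2}c_j^2-O(\mu).\tag{1}$$

For a non-empty set $B$ of main labels, define a vector $h^B$ indexed by $B$. Its entry $h^B_j$ is $c_j$ plus the mass of the free vertices whose favorite in $B$ is $j$. Let $h^\emptyset$ be the one-entry vector $(f)$. For a set $J$ of main labels disjoint from $B$, put $c(J)=\sum_{j\in J}c_j$ and

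$$\Gamma(B,J)=\|h^B\|^2+2\,c(J)\,\|h^B\|_\infty+c(J)^2-w|J| .$$

**Claim 3.3** *Suppose the offset vector of $\mathbf y$ is a non-negative multiple of the indicator of a label set $A$. Let $B$ be the set of main labels in $A$. Then, uniformly in $A$,*

$$F(\mathbf y)\le Kw+\max_J\Gamma(B,J)+O(\mu).$$

**Proof** Each vertex takes either its own private label or its favorite in $A$. Vertices on their own private labels add at most $\mu$ to each load, and hence $O(\mu)$ to the clique score. We ignore their loads from now on.

For $j\notin B$, let $u_j\in[0,c_j]$ be the mass of $C_j$ that leaves its private labels, and let $u=\sum_{j\notin B}u_j$. These vertices lose $w\sum_j u_j/c_j$ from the largest possible vertex score $Kw$.

If $B\neq\emptyset$, the remaining vertices create loads bounded entrywise by $h^B$. If $B=\emptyset$, they have total mass at most $f$. In both cases, adding the mass $u$ gives a clique score of at most $\|h^B\|^2+2u\|h^B\|_\infty+u^2$.

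The resulting bound on $F$ is convex in $(u_j)$. It is therefore largest when every $u_j$ is 0 or $c_j$. ■

Adding a constant to all offsets changes nothing, so Claim 3.3 covers every two-level labeling, for some $A$. When $q$ is fixed, we may also assume $|B|\le q$ for the candidates of generalized α-pass. Indeed, if a candidate has a negative offset on its set, then at most $q$ vertices leave their private labels, and its score is at most $Kw+O(\mu)$.

In each instance below we show that $\Gamma\le1$ for the relevant sets $B$. This gives $F(\hat{\mathbf y})\le Kw+1+O(\mu)$.

### 3.3 Tight Instances for $q\le3$

Here all cores have the same mass $c$, and the free mass is divided equally among the $K!$ rankings. Table 2 lists the parameters. Its last row is used in Section 3.5.

| Use | $K$ | $c$ | $f$ | $w$ | $Kw+1$ | Bound (1) |
|---|---|---|---|---|---|---|
| $q=1$ | 3 | $1$ | $0$ | $4$ | $13$ | $15$ |
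| $q=2$ | 5 | $1/\sqrt2$ | $0$ | $23/8$ | $123/8$ | $135/8$ |
| $q=3$ | 5 | $(\sqrt3-1)/2$ | $1-c$ | $3-\sqrt3$ | $16-5\sqrt3$ | $20-7\sqrt3$ |
| any $q$ | 2 | $d_2$ | $1-c$ | $1$ | $3$ | $3+d_2^2$ |

Table 2: Symmetric hard cliques.

Every row satisfies $(f+Kc)^2=1+(K-1)w$. Write $j=|B|$ and $i=|J|$. For $1\le j\le\min(q,K)$, all entries of $h^B$ equal $c+f/j$, and substitution gives $\|h^B\|^2=(f+jc)^2/j\le1$. Each expression below is convex in $i$, so only the endpoints need checking.

- If $j=0$, then $\Gamma=(f+ic)^2-wi$. This is $f^2\le1$ at $i=0$ and $1-w$ at $i=K$.
- If $j\ge1$ in a row with $f+c=1$, then $\Gamma\le(1+ic)^2-wi$. This is 1 at both $i=0$ and $i=K-1$.
- If $j\ge1$ in the row $q=2$, then $\Gamma=\frac j2+i+\frac{i^2}2-\frac{23}8i$. This is at most 1 at $i=0$, equal to 1 at $(j,i)=(1,4)$, and negative at $(j,i)=(2,3)$.

So $\Gamma\le1$. Dividing the last two columns and letting $\mu\to0$ gives $\rho_q\le1/(1+\delta_q)$ for $q=1,2,3$. ■

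### 3.4 One Tight Instance for All $q\ge4$

We want the loads in (1) to be $d_1,d_2,d_3,d_4$, so that the first $j$ labels carry mass $\sqrt j$. An even division of this mass has clique score 1 for every $j$. The rankings will force these even divisions simultaneously.

Take $K=4$, $w=1$, $(c_1,c_2,c_3,c_4)=(d_2,d_2,d_3,d_4)$ and $f=1-d_2$. Let $e=\frac1{\sqrt3}-\frac12$. In the rankings below, $*$ stands for the labels 1 and 2, with each of their two orders receiving half of the mass.

| Ranking, best first | $*,3,4$ | $3,*,4$ | $4,3,*$ | $4,*,3$ |
|---|---|---|---|---|
| Free mass | $1-2d_2$ | $\frac12-d_3$ | $e$ | $2e$ |

These masses are positive and sum to $f$.

Suppose first that $|B|\le1$. For $1\le i\le4$, the free mass and the $i$ largest cores add up to $\sqrt i$. Hence

$$\Gamma(B,J)=(f+c(B\cup J))^2-|J|\le(|J|+1)-|J|=1 .$$

Now suppose that $|B|\ge2$. Table 3 lists $h^B$, up to exchanging the labels 1 and 2.

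| $B$ | $h^B$ | Squared norm |
|---|---|---|
| $\{1,2\}$ | $(\frac1{\sqrt2},\frac1{\sqrt2})$ | $1$ |
| $\{1,3\}$ | $(1-d_2+2e,\ \frac1{\sqrt3})$ | $<0.89$ |
| $\{1,4\}$ | $(\frac12+d_4,\ \frac12)$ | $<0.85$ |
| $\{3,4\}$ | $(\frac32-2d_2,\ \frac12)$ | $<0.71$ |
| $\{1,2,3\}$ | $(\frac1{\sqrt3},\frac1{\sqrt3},\frac1{\sqrt3})$ | $1$ |
| $\{1,2,4\}$ | $(\frac34-\frac{d_3}2,\ \frac34-\frac{d_3}2,\ \frac12)$ | $<0.95$ |
| $\{1,3,4\}$ | $(1-d_2,\ \frac12,\ \frac12)$ | $<0.85$ |
| $\{1,2,3,4\}$ | $(\frac12,\frac12,\frac12,\frac12)$ | $1$ |

Table 3: Loads in the instance for $q\ge4$.

Every load in the table is below $0.77$. Also $|J|\le2$ and $c(J)\le d_2|J|$. Therefore

$$\Gamma(B,J)\le1+|J|\,(1.54\,d_2+2d_2^2-1)\le1 .$$

By Claim 3.3, every two-level labeling scores at most $5+O(\mu)$. By (1), the optimum is at least $5+5\delta_4-O(\mu)$. Letting $\mu\to0$, and comparing the ratios with $\frac{4q}{4q+1}$ as in Table 1, completes the proof of Theorem 4. ■

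### 3.5 The Minimization Objective

The same algorithm applies to the energy $E(\mathbf y)=\sum_i\theta_{iy_i}+\lambda(n^2-\sum_\alpha n_\alpha^2)$, where $\theta\ge0$, by taking $\psi$ to be a constant minus $\theta$. Gupta et al. (2010, Theorem 12) sketch a proof that the ratio for $q=2$ is $\frac{1+\sqrt2}2$. For this objective, progress stops there.

**Theorem 5** *For the energy $E$, the worst-case ratio of generalized α-pass is exactly $\frac{1+\sqrt2}2$ for every $q\ge2$.*

**Proof** Take the last row of Table 2, with $\theta_{i\alpha}=\max_\beta\psi_{i\beta}-\psi_{i\alpha}$. The total mass is $\sqrt2$, so $E=4-F+O(\mu)$. Every two-level labeling has energy at least $1-O(\mu)$, while the optimal energy is at most $1-d_2^2+O(\mu)$. The quotient tends to $1/(1-d_2^2)=\frac{1+\sqrt2}2$.

For the guarantee, we complete the earlier sketch. Take total mass 1, and let $a\ge b$ be the two largest optimal loads. The optimal clique score is at most $Q=a^2+b(1-a)$. By the proof of Claim 3.1, some candidate has no more vertex energy than the optimum and has clique score at least $M=\max\{a^2,(a+b)^2/2\}$. So it suffices to prove $Q-M\le d_2^2(1-M)$.

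If $b\le d_2a$, then $M=a^2$, and the inequality follows from $b\le\min\{d_2a,1-a\}\le d_2^2(1+a)$.

Otherwise fix $s=a+b$, so that $M=s^2/2$. Then $Q$ is convex in $b$. The endpoint $b=d_2a$ is already covered. At the endpoint $b=a$ we need $s(1-s)/2\le d_2^2(1-s^2/2)$. This holds because $(1-d_2^2)s^2-s+2d_2^2$ has negative discriminant. ■

## 4. Offsets with More Levels

Let $\sigma_r$ be the infimum, over all instances, of the best score of an $r$-level labeling divided by $F(\mathbf y^*)$. Both the offsets and the tie-breaking may be chosen optimally. Theorem 4 shows that $\sigma_2=\rho_4$. We now find the rate at which $\sigma_r$ tends to 1.

**Theorem 6** *For every $r\ge1$, $\ \dfrac1{24r^3}\le1-\sigma_r\le\dfrac3{r^3}$.*

### 4.1 The Lower Bound on the Loss

**Proof** Let $\lambda=1$ and $m=2r$. The vertices are the ordered pairs $(\alpha,\beta)$ of distinct labels, so $n=m(m-1)<4r^2$. For a small $\eta>0$, vertex $(\alpha,\beta)$ scores $2n+\eta$ on $\alpha$, $2n$ on $\beta$, and 0 elsewhere.

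Let $\mathbf y$ have $r$ levels, with offset vector $t$. Call $\{\alpha,\beta\}$ *tied* if $t_\alpha=t_\beta$. There are at least $m-r=r$ tied pairs. For a tied pair, vertex $(\alpha,\beta)$ does not take $\beta$, and vertex $(\beta,\alpha)$ does not take $\alpha$.

Move each vertex whose label is outside its own pair to its first coordinate. Each move gains more than $2n$ in vertex score and loses less than $2n$ in clique score. The resulting labeling $\mathbf y'$ therefore has $F(\mathbf y')\ge F(\mathbf y)$. It gives the two vertices of each tied pair different labels.

Renumber the labels so that the counts of $\mathbf y'$ are $h_1\ge\dots\ge h_m$. We compare $\mathbf y'$ with the labeling that gives each vertex the smaller label of its pair, whose counts are $x_j=2(m-j)$. Let $H_k$ and $X_k$ be the partial sums of $h$ and $x$.

The difference $X_k-H_k$ counts the vertices whose pair meets $\{1,\dots,k\}$ but whose label in $\mathbf y'$ exceeds $k$. A tied pair $\alpha<\beta$ supplies such a vertex for $k=\alpha$. Hence $\sum_{k<m}(X_k-H_k)\ge r$. Summation by parts gives

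$$\|x\|^2-\|h\|^2=\sum_{k<m}(X_k-H_k)\big[(x_k-x_{k+1})+(h_k-h_{k+1})\big]\ge2r .$$

Thus $F(\mathbf y^*)-F(\mathbf y)\ge2r-\eta n$, while $F(\mathbf y^*)\le3n^2+\eta n$. Letting $\eta\to0$ yields $1-\sigma_r\ge 2r/(48r^4)$. ■

### 4.2 The Upper Bound on the Loss

Take total mass 1 and let $x=h(\mathbf y^*)$. The next claim is the standard linearization of a convex term.

**Claim 4.1** *Every labeling $\mathbf y$ with offset vector $t$ satisfies $F(\mathbf y)\ge F(\mathbf y^*)-\|x-t\|^2$.*

**Proof** Since $\mathbf y$ maximizes $\psi(\cdot)+2\langle t,h(\cdot)\rangle$,

$$F(\mathbf y)\ge\psi(\mathbf y)+2\langle t,h(\mathbf y)\rangle-\|t\|^2\ge\psi(\mathbf y^*)+2\langle t,x\rangle-\|t\|^2=F(\mathbf y^*)-\|x-t\|^2.\qquad■$$

We obtain $t$ by rounding to a grid of squares. Put $\omega(0)=0$ and $\omega(k)=k^2-k+\frac12$ for $k\ge1$.

**Claim 4.2** *Let $\Delta>0$, let $z_j\ge0$ with $\sum_j z_j\le1$, and let $k_j\geq0$ be an integer for which $k_j^2\Delta$ is nearest to $z_j$.*

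*(a) We have $(z_j-k_j^2\Delta)^2\le\Delta z_j$ for every $j$, and $\sum_j\omega(k_j)\le1/\Delta$.*

*(b) Any sequence of non-negative integers with $\sum_j\omega(k_j)\le1/\Delta$ has fewer than $(3/\Delta)^{1/3}$ distinct positive values.*

**Proof** Write $u=z_j/\Delta$ and $k=k_j$. Then $u\in[\omega(k),\omega(k+1)]$, which gives the second part of (a). The convex function $(u-k^2)^2-u$ equals 0 or $-\frac14$ at the ends of this interval, which gives the first part. For (b), any $s\ge1$ distinct positive values contribute at least $\sum_{k=1}^s\omega(k)=\frac{s^3}3+\frac s6$. ■

To finish the proof of Theorem 6, apply Claim 4.2 to $x$ with $\Delta=3/r^3$, and set $t_j=k_j^2\Delta$. This vector has fewer than $r$ positive values, and so at most $r$ values in all. Also $\|x-t\|^2\le\Delta$. A constant labeling shows that $F(\mathbf y^*)\ge1$, so Claim 4.1 gives the bound. ■

### 4.3 Graded α-pass

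By Theorem 6, an algorithm whose outputs have $r$ levels can guarantee $\frac{4q}{4q+1}$ only if $r>(q/6)^{1/3}$. Algorithm 1 achieves this order while still sweeping sets of at most $q$ labels.

> **Algorithm 1: Graded α-pass**
>
> 1. Start a list with the $m$ constant labelings. Let $p=\min(q,m)$.
> 2. For each tuple $(\alpha_1,\dots,\alpha_p)$ of distinct labels, and each integer sequence $k_1\ge\dots\ge k_p\ge0$ with $\sum_j\omega(k_j)\le4q$:
>    - Temporarily add $\lambda nk_j^2/(2q)$ to every vertex's score for $\alpha_j$, for each $j$.
>    - Sweep $A=\{\alpha_1,\dots,\alpha_p\}$ with these scores, including the count 0 when $p<m$. Append the candidates to the list.
> 3. Return the listed labeling that is best under the original $F$.

**Theorem 7** *Graded α-pass satisfies $F(\hat{\mathbf y})\ge\frac{4q}{4q+1}F(\mathbf y^*)$. Its output has at most $2+(12q)^{1/3}$ levels, and it runs in time $(q+1)^{O(q^{1/3})}\,m^qn\log n$.*

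**Proof** Take total mass 1, number the labels so that $x_1\ge x_2\ge\cdots$, and put $b=x_p$. For $j\le p$ let $z_j=x_j-b$, and let $Z=\sum_{j\le p}z_j\le1$. Round $z$ as in Claim 4.2 with $\Delta=\frac1{4q}$. Define $t_j=b+k_j^2\Delta$ for $j\le p$ and $t_j=0$ for $j>p$.

The algorithm tries the tuple $(1,\dots,p)$ with this sequence, and the amount it adds to label $j$ is $2\mu k_j^2\Delta$. Some candidate of that sweep has offset vector $t$. If $p<m$, it is the one that assigns to $A$ the vertices whose modified margin is at least $-2\mu b$. If $p=m$, it is the only candidate.

The first $p$ coordinates contribute at most $Z/(4q)$ to $\|x-t\|^2$. Further coordinates exist only if $p=q$, and then they contribute at most

$$b\sum_{j>q}x_j=b(1-Z-qb)\le\frac{(1-Z)^2}{4q}.$$

Since $Z+(1-Z)^2\le1$, Claim 4.1 gives $F(\mathbf y^*)-F(\hat{\mathbf y})\le\frac1{4q}$. The constant labelings ensure $F(\hat{\mathbf y})\ge1$, and the ratio follows.

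By Claim 4.2(b), each sequence has fewer than $(12q)^{1/3}$ distinct positive values. The value zero and the labels outside $A$ account for two more levels. A sequence is determined by its positive values and their multiplicities, all of which are $O(q)$. So there are $(q+1)^{O(q^{1/3})}$ sequences. After the best $q+1$ labels of each vertex are found in $O(qmn)$ time, a sweep with incremental evaluation of $F$ takes $O(n(q+\log n))$ time. ■

## 5. A Lower Bound for Arbitrary Algorithms

Graded α-pass reaches the ratio $1-\varepsilon$ with exponent $q=\lceil1/(4\varepsilon)\rceil$. We show that this order is optimal under randomized Gap-ETH. The hypothesis says that, for some $\gamma>0$, no randomized subexponential-time algorithm distinguishes satisfiable 3-CNF formulas from those in which every assignment violates a $\gamma$ fraction of the clauses.

A *label cover* instance is a bipartite graph with sides $U$ and $R$, an alphabet $\Sigma_v$ for each node $v$, and a map $\pi_{uv}:\Sigma_u\to\Sigma_v$ for each edge with $u\in U$ and $v\in R$. We use bi-regular instances in which each $v\in R$ has two neighbors. An assignment of symbols to $U$ *agrees* at $v$ if the symbols of these two neighbors have the same image in $\Sigma_v$.

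We use the following case of Theorem 9 of Manurangsi (2020). Let $N$ be the instance size and $k=|U|$. Under randomized Gap-ETH, for every function $\varphi$, no algorithm with running time $\varphi(k)N^{o(k)}$ distinguishes these two cases:

- (Yes) Some assignment agrees at every node of $R$.
- (No) Every assignment agrees at fewer than half of the nodes of $R$.

**Theorem 8** *Assume randomized Gap-ETH. For every function $\varphi$, no algorithm takes $\varepsilon>0$ and a Potts clique and returns a $(1-\varepsilon)$-approximation in time $\varphi(1/\varepsilon)\,(mn)^{o(1/\varepsilon)}$.*

**Proof** Identify each $\Sigma_v$, for $v\in R$, with a set of non-zero vectors in $\mathbb F_2^\ell$, where $2^\ell\le2N$. Number the two neighbors of each $v$ as 0 and 1.

The vertices of the clique are the pairs $(v,\xi)\in R\times\mathbb F_2^\ell$. The labels are the pairs $(u,s)$ with $u\in U$ and $s\in\Sigma_u$. Label $(u,s)$ is *allowed* at $(v,\xi)$ if $u$ is a neighbor of $v$ and $\langle\xi,\pi_{uv}(s)\rangle$ equals its number. By bi-regularity, each label is allowed at exactly $n/k$ vertices. Set $\lambda=1$, and give score $2n$ to allowed labels and 0 to the others. The construction has polynomial size.

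In the Yes case, the $k$ labels of an agreeing assignment have allowed sets that partition the vertices. So $F(\mathbf y^*)\ge2n^2+n^2/k$.

In the No case, fix a labeling $\mathbf y$. Let $a_\alpha$ count the vertices that have label $\alpha$ and allow it. Any other vertex forgoes a score of $2n$ and adds at most $2n$ to the clique score. Hence $F(\mathbf y)\le2n^2+\sum_\alpha a_\alpha^2$.

For each $u$, choose a label $(u,s)$ of largest count and call it *leading*. Distinct non-zero vectors of $\mathbb F_2^\ell$ are linearly independent, and this has two consequences.

- Two labels with the same $u$ are jointly allowed at $n/(2k)$ or more vertices. So every non-leading label has count at most $3n/(4k)$.
- At a node $v$ where the leading labels disagree, they cover only $\frac34$ of the vertices $(v,\xi)$. So their total count $L$ is at most $\frac78n$.

It follows that

$$\sum_\alpha a_\alpha^2\le\frac nk\Big(L+\frac34(n-L)\Big)\le\frac{31}{32}\cdot\frac{n^2}k .$$

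The No bound divided by the Yes bound is $1-\frac1{64k+32}$. An approximation with $\varepsilon=\frac1{100k}$ would therefore separate the two cases in time $\varphi(100k)N^{o(k)}$. ■

## 6. Related Work

### 6.1 Clique Inference

The closest work is that of Gupta et al. (2007, 2010). The algorithm, the conjecture, the reasoning behind Claim 3.1 and the comparison with a constant labeling are theirs. So is the use of private labels, and the first row of Table 2 is their tight example. The new ingredients of Section 3 are the ranked free vertices, the comparison with partial merges, and Claim 3.2. We know of no later published work that resolves the conjecture or sharpens the analysis for $q\ge2$.

Tarlow et al. (2010, 2012) give fast exact inference for cardinality potentials on binary variables, where the difficulty studied here does not arise.

### 6.2 Metric Labeling and Dense Instances

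On general graphs, α-expansion (Boykov et al., 2001) and LP rounding (Kleinberg and Tardos, 2002) approximate the Potts energy within a factor of 2. Felzenszwalb (2018) obtains a factor of 2 on complete graphs for every label metric. Arora et al. (1999) give approximation schemes for dense constraint problems over a fixed alphabet. In our setting the number of labels is part of the input.

### 6.3 Sources of the Techniques

The linearization in Claim 4.1 underlies the concave-convex procedure (Yuille and Rangarajan, 2003) and parametric methods for concave transportation costs (Tuy et al., 1996). The grid of squares is a companding quantizer (Gray and Neuhoff, 1998). Entries that decay like $j^{-1/2}$ are a familiar way to make a vector align poorly with all indicator vectors; see Bollobás and Nikiforov (2004). The partial-sum comparison in Section 4.1 is the one used for tournament scores by Landau (1953).

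The reduction in Section 5 follows the set-system method of Lund and Yannakakis (1994) and Feige (1998), and its hardness comes entirely from Manurangsi (2020). Cardinal and Dumeunier (2008) use related gap instances to prove NP-hardness of approximating sums of powers of class sizes, in a model without vertex scores.

## 7. Conclusions and Future Work

We determined the worst-case ratio of generalized α-pass for all $q$. The conjectured bound holds with room to spare for $q\le3$. It fails for every larger $q$, because no two-level method can guarantee more than $0.93556\ldots$. Restoring the bound takes $\Theta(q^{1/3})$ levels, and under randomized Gap-ETH the resulting running-time exponent has optimal order.

We have not determined $\sigma_r$ for $r\ge3$, or whether $r^3(1-\sigma_r)$ converges. Our results concern the worst case, and it remains to be tested whether graded offsets help on the cliques that arise in extraction tasks.

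## Appendix A. Proofs

**Claim 3.2** *Let $z$ be non-increasing and non-negative with finite support. If $S_j\le\sqrt j$ for all $j\le q$, then $\|z\|^2-1\le\delta_q(T^2+W)$.*

**Proof** It suffices to treat $q\le4$. Write $\delta=\delta_q$, and suppose that $z$ is a counterexample with the smallest number $K$ of positive entries. Since $z_1\le1$, we have $K\ge2$.

Deleting $z_K$ preserves the hypothesis and does not increase $W$. The shorter sequence is not a counterexample, so $z_K^2>\delta\,(T^2-(T-z_K)^2)$. That is,

$$z_K>\frac{2\delta}{1+\delta}\,T.\tag{2}$$

Since $W\ge(T^2-1)/(K-1)$, we also have

$$g_K(z):=\|z\|^2-1-\delta\,\frac{KT^2-1}{K-1}>0.\tag{3}$$

We show that (2) and (3) cannot both hold.

**The case $q=1$.** Here (2) reads $z_K>\frac4{15}T$, so $K\le3$. All entries are at most 1.

If $K=2$, then $\|z\|^2\le T$ gives $13g_2(z)\le-(4T^2-13T+11)<0$.

If $K=3$, summing $(1-z_j)(z_j-\frac4{15}T)\ge0$ over $j$ gives $\|z\|^2\le\frac15T+\frac4{15}T^2$. Since $T\le3$, we get $13g_3(z)\le\frac{13}5T+\frac7{15}T^2-12\le0$.

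**The cases $q=2,3,4$.** Now $1/14.52<\delta\le4/41$. So (2) implies $z_K>T/8$, and hence $K\le7$. Put $p=\min(q,K)$. Let $\tau_K=0$ for $K\le3$ and $\tau_K=\frac18$ for $4\le K\le7$. The counterexample lies in the polytope

$$P_K=\{z\in\mathbb R^K:\ z_1\ge\dots\ge z_K\ge\tau_KT,\quad S_j\le\sqrt j\ \text{ for } j\le p\},$$

which is contained in $[0,1]^K$. We prove by induction on $K=2,\dots,7$ that $g_K\le0$ on $P_K$.

The function $g_K$ is convex, because $\delta K^2/(K-1)\le\frac4{41}\cdot\frac{49}6<1$. It is therefore enough to consider an extreme point $z$ of $P_K$. There are three cases.

*Case 1: $K\le3$ and $z_K=0$.* Up to trailing zeros, $z$ is one of $(0)$, $(1)$, $(\frac1{\sqrt2},\frac1{\sqrt2})$ and $(1,d_2)$, the last two only when $K=3$. At the origin, $g_K=-1+\delta/(K-1)<0$. The next two points have $\|z\|=1$ and $T\ge1$, so $g_K<0$. At the last point, $g_3=3-2\sqrt2-\frac52\delta<0$.

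*Case 2: $K\ge4$ and $z_K=T/8$.* Deleting $z_K$ gives a point $z'\in P_{K-1}$ with sum $7z_K$. Direct expansion gives

$$g_K(z)-g_{K-1}(z')=\delta\Big[\Big(\frac1\delta-\gamma_K\Big)z_K^2-\frac1{(K-1)(K-2)}\Big],\qquad \gamma_K=15+\frac{64}{K-1}-\frac{49}{K-2}.$$

The bracket is negative in each of the possible situations.

- If $K\in\{5,6,7\}$, then $\gamma_K\ge\frac{44}3>1/\delta$.
- If $K=4$ and $q=2$, then $\gamma_4=\frac{71}6>\frac{41}4=1/\delta$.
- If $K=4$ and $q\ge3$, then $z_4=S_3/7\le\sqrt3/7$, and $(14.52-\frac{71}6)\cdot\frac3{49}<\frac16$.

Hence $g_K(z)\le g_{K-1}(z')\le0$ by induction.

*Case 3: $z_K>\tau_KT$.* Divide the indices into maximal runs $(a,a']$ on which $z$ is constant. Call an index $j\le p$ *tight* if $S_j=\sqrt j$. Since $z$ is extreme, there are at least as many tight indices as runs.

On $[a,a']$ the partial sums are affine, while the square root is strictly concave. Two tight indices in $(a,a']$ would therefore force $S_a>\sqrt a$, which is impossible (we take $S_0=0$). So every run contains exactly one tight index.

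Suppose that $S_a=\sqrt a$, as holds for the first run, and let $j$ be the tight index of $(a,a']$. If $j<\min(a',p)$, strict concavity gives $S_{j+1}>\sqrt{j+1}$. So $j=\min(a',p)$. Unless this is the last run, the next run contains a tight index, and so $a'<p$ and $S_{a'}=\sqrt{a'}$.

Continuing from left to right, the last run $(a,K]$ satisfies $a<p$, $S_a=\sqrt a$ and $S_p=\sqrt p$. Its entries all equal $b=1/(\sqrt p+\sqrt a)$. The first $a$ entries of $z$ are majorized by $(d_1,\dots,d_a)$. Consequently

$$T=\sqrt a+(K-a)b,\qquad\|z\|^2\le\sum_{j\le a}d_j^2+(K-a)b^2 .$$

It remains to check that

$$\Phi(p,a,K):=\frac{(K-1)\big(\sum_{j\le a}d_j^2+(K-a)b^2-1\big)}{K\big(\sqrt a+(K-a)b\big)^2-1}\le\delta_q .$$

Table 4 lists all values of this expression.

| $p$ | $a$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=6$ | $K=7$ |
|---|---|---|---|---|---|---|---|
| 2 | 0 | 0 | .0800 | .0968 | **.0976** | .0935 | .0880 |
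| 2 | 1 | .0572 | .0760 | .0808 | .0800 | .0772 | .0735 |
| 3 | 0 | | 0 | .0492 | .0656 | .0704 | .0706 |
| 3 | 1 | | .0670 | .0726 | **.0730** | .0712 | .0684 |
| 3 | 2 | | .0681 | .0709 | .0702 | .0681 | .0653 |
| 4 | 0 | | | 0 | .0331 | .0472 | .0531 |
| 4 | 1 | | | .0667 | .0678 | .0667 | .0645 |
| 4 | 2 | | | .0686 | .0679 | .0658 | .0632 |
| 4 | 3 | | | **.0689** | .0673 | .0649 | .0622 |

Table 4: The values $\Phi(p,a,K)$, each accurate to within $10^{-4}$.

Substitution shows that the bold entries are exactly $\delta_2$, $\delta_3$ and $\delta_4$. For a given $q$, the relevant entries are those with $p=q$ and those with $p=K<q$. Apart from the bold one, each is below $\delta_q$ by more than $2\cdot10^{-4}$.

Thus $g_K\le0$ on $P_K$, which contradicts (3). ■
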